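Claude

*Autonomous unpublished manuscript*

*Statistics/Probability Theory*

# Woodroofe's condition doubles the dimension in uniform estimation of the conditional density of a bounded left truncated response

**Abstract**

We determine how fast a conditional density can be estimated in uniform norm under random left truncation. Let the response be bounded, with distribution function $F$, and let $G$ be the truncation distribution function. Assume that the joint density of the response and $d$ covariates is $\beta$-Hölder, and that the covariate density is bounded below on the domain of estimation. Under a bound on Woodroofe's integral $\int \mathrm dF/G$, the minimax rate is $n^{-\beta/(2\beta+2(d+1))}$, whose exponent is that of complete data in twice the dimension. Under a bound on $\int G^{-p}\,\mathrm dF$ we find the rate for every $p>0$. It equals the complete-data rate if and only if $p\ge 1+(d+1)/\beta$. With a suitable kernel and bandwidth, the estimator of Ould-Saïd and Tatachak attains these rates. For $p=1$, $\beta>2$ and a Lipschitz covariate density, we also find the minimax rates for the conditional density and for a nondegenerate conditional mode when the response may be unbounded.

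**Résumé**

Nous déterminons la vitesse minimax uniforme pour la densité conditionnelle d'une réponse bornée et tronquée à gauche, lorsque la densité jointe est höldérienne, celle des covariables minorée et $\int G^{-p}\,\mathrm dF$ majorée.

## Version française abrégée

La condition de Woodroofe autorise une masse d'ordre $n^{-1/2}$ là où $G$ est d'ordre $n^{-1/2}$. Une telle masse peut échapper entièrement à $n$ observations. Sous les hypothèses du résumé, avec $p=1$, ce phénomène détermine la vitesse minimax et double la dimension dans l'exposant. Pour $d$ covariables et une régularité $\beta$, on retrouve la vitesse des données complètes exactement lorsque $p\ge1+(d+1)/\beta$.

## 1. Introduction

Let $Z=(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge1$, have density $f$, and put $D=d+1$. Write $\ell$ for the density of $\mathbf X$, $g(y|\mathbf x)=f(\mathbf x,y)/\ell(\mathbf x)$ for the conditional density and $\Theta(\mathbf x)$ for its mode. The response $Y$ has distribution function (df) $F$. It is truncated by a variable $T$, independent of $Z$, with continuous df $G$: a triplet is recorded only when $Y\ge T$, which has probability $\alpha=\int G\,\mathrm dF$. The recorded triplets $(\mathbf X_i,Y_i,T_i)_{i\ge1}$ are iid under a probability $\mathbf P$, and $Z_i$ has density $\alpha^{-1}Gf$.

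Put $r_i=\#\{k\le n: T_k\le Y_i\le Y_k\}$. The estimator of Lynden-Bell [10] gives $Y_i$ the mass
$$w_i=\frac1{r_i}\prod_{k:\,Y_k<Y_i}\Big(1-\frac1{r_k}\Big).$$
For a product kernel $\mathcal K(t)=\prod_{k=1}^DK(t_k)$, define
$$\hat f_{n,h}(z)=\frac1{h^D}\sum_{i=1}^nw_i\,\mathcal K\Big(\frac{z-Z_i}h\Big),\qquad \hat\ell_{n,h}=\int\hat f_{n,h}\,\mathrm dy,\qquad \hat g_{n,h}=\frac{\hat f_{n,h}}{\hat\ell_{n,h}},$$
with $\hat g_{n,h}=0$ where $\hat\ell_{n,h}=0$. Let $\hat\Theta_{n,h}(\mathbf x)$ maximize $\hat f_{n,h}(\mathbf x,\cdot)$. These are the estimators of Ould-Saïd and Tatachak [11]. Their weight $\alpha_n/(nG_n(Y_i))$ equals $w_i$ whenever it is defined, by their formula (2).

For $d=1$, Theorem 2.1 of [11] states the almost sure (a.s.) bound
$$\sup_{x\in\Xi}\sup_y|\hat g_{n,h}(y|x)-g(y|x)|=O\Big(\max\Big\{\Big(\frac{\log n}{nh^4}\Big)^{1/2},\,h\Big\}\Big)\tag{1}$$
on compact sets $\Xi$ where $\ell>0$. Their Corollary 2.2 gives the square root of this bound for the mode. The conditions on $G$ recorded there are those of Woodroofe [16]: the endpoints of the supports satisfy $a_G\le a_F$ and $b_G\le b_F$, and $\int\mathrm dF/G<\infty$.

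With complete data one has $nh^2$ in place of $nh^4$, and the optimal rate for $\beta$-Hölder densities is $(\log n/n)^{\beta/(2\beta+D)}$ (see Khas'minskii [9]). The factor $nh^4$ may therefore look like a loss due to the proof. We show that it reflects the true difficulty of the problem under Woodroofe's condition.

Later work on this model gives upper bounds in other settings, such as dependent data (Ould-Saïd, Yahia and Necir [12]) and functional covariates (Boudada and Leulmi [2]). The complete-data rates in [12] are obtained under $a_G<a_F$, which makes $1/G(Y)$ bounded. Efromovich [5] found sharp constants for biased samples in a regime where the bias leaves the rate unchanged. The closest lower bounds we know concern regression with a degenerate design (Gaïffas [7]) or with weak overlap (Dorn [4]). In [4] the exponent is degraded for every finite tail parameter of the weights, whereas here the loss disappears at a finite threshold. We know of no earlier determination of the uniform minimax rate for $g$ that allows $a_G=a_F$.

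## 2. Main results

Let $\Xi=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $\Xi\times\mathbb R$ or on $\Xi$. For $\beta>0$, the Hölder norm $\|\cdot\|_{C^\beta}$ on $\mathbb R^D$ bounds the derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. We use the following assumptions.

**(A)**

- **(a)** $\|f\|_{C^\beta}\le L$;
- **(b)** $\ell\ge1/L$ on $\Xi$;
- **(c)** $|Y|\le L$ a.s.;
- **(c′)** $\ell$ is $L$-Lipschitz on $\mathbb R^d$;
- **(d)** $f(\mathbf x,\Theta(\mathbf x))-f(\mathbf x,y)\ge L^{-1}\min\{(y-\Theta(\mathbf x))^2,1\}$ for $\mathbf x\in\Xi$ and $y\in\mathbb R$.

**(B)** $K$ is $C^2$ and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,\mathrm du=0$ for integers $1\le j<\beta$.

**(W$_p$)** $\int G^{-p}\,\mathrm dF\le L$.

For $p>0$, let $\mathcal P_p$ be the class of pairs $(f,G)$ satisfying (A: a,b,c) and (W$_p$). Woodroofe's condition corresponds to $p=1$. Throughout, the kernel satisfies (B), and $L$ exceeds a constant depending on $(d,\beta,p)$. Set
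$$\mu_n=n^{-p/(p+1)},\qquad a_n=\mu_n^{1/(\beta+D)},\qquad b_n=(\log n/n)^{1/(2\beta+D)},\qquad p^*=1+D/\beta.$$
Let $h_n=a_n$ if $p<p^*$ and $h_n=b_n$ if $p\ge p^*$, so that $h_n=\max(a_n,b_n)$ for large $n$. Our rate is
$$\psi_n=h_n^\beta=\begin{cases}n^{-\frac p{p+1}\cdot\frac\beta{\beta+D}},&p<p^*,\\[2pt](\log n/n)^{\frac\beta{2\beta+D}},&p\ge p^*.\end{cases}$$

We call a sequence the *minimax rate* on a class if two things hold. Some estimator has an error of that order in probability, uniformly on the class. And for large $n$, every estimator has an error at least a fixed positive multiple of it, with probability at least $1/2$, under some member of the class.

The lower bounds hold even when $G$ is one fixed, known power function.

**Theorem 2.1.** *Let $\beta,p>0$, and let $G_0(t)=t^{(\beta+D)/p}$ on $[0,1]$.*

*(i) There is $c>0$ such that, for all large $n$,*
$$\inf_{\bar g_n}\ \sup_{f:\,(f,G_0)\in\mathcal P_p}\mathbf P\{\|\bar g_n-g\|\ge c\,\psi_n\}\ge\tfrac12,$$
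*the infimum being over all estimators.*

*(ii) Let $p<p^*$. For every sequence of estimators $(\bar g_n)$ and every positive sequence $\varepsilon_n\to0$, there is a single $f$ with $(f,G_0)\in\mathcal P_p$ such that*
$$\limsup_{n\to\infty}\frac{\|\bar g_n-g\|}{\varepsilon_n\psi_n}=\infty\qquad\mathbf P\text{-a.s.}$$

The kernel estimator, which does not use $G$, matches these bounds.

**Theorem 2.2.** *Let $\beta,p,\eta>0$. There are $C$ and $n_0$ such that, for every $(f,G)\in\mathcal P_p$, with probability at least $1-\eta$,*
$$\|\hat g_{n,h}-g\|\le C\big(h^\beta+h_n^{\beta+D}h^{-D}\big)$$
*for all $n\ge n_0$ and all $h\in(0,1]$ for which the right-hand side is at most $1$. In particular $\|\hat g_{n,h_n}-g\|=O(\psi_n)$ a.s., and $\psi_n$ is the minimax rate on $\mathcal P_p$.*

This settles the power of $h$ in the first term of (1).

**Corollary 2.3.** *Let $d=1$. For every law in $\mathcal P_1$, and every bandwidth sequence with $h\to0$ and $nh^4\to\infty$,*
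$$\|\hat g_{n,h}-g\|=O\big((nh^4)^{-1/2}+h^\beta\big)\qquad\mathbf P\text{-a.s.}$$
*The statement becomes false if $(nh^4)^{-1/2}$ is replaced by $(nh^q)^{-1/2}(\log n)^k$, for any $q<4$ and any $k$.*

**Remark 1.** Take $d=1$, $\beta=4$ and $p=1$, as in [11]. Then $G_0(t)=t^6$ and $\psi_n=n^{-1/3}$, against $(\log n/n)^{2/5}$ for complete data. The latter rate returns exactly when $p\ge3/2$. The density built for Theorem 2.1(ii) is $C^4$, has compact support and satisfies (A: d) and all of Woodroofe's conditions. Note that [11] imposes $nh^8/\log n\to\infty$, under which the term $h$ dominates (1). Corollary 2.3 concerns the whole range $nh^4\to\infty$.

The assumptions of [11] do not bound $Y$, and they ask only Lipschitz regularity of $\ell$. A quantitative version is the class $\mathcal Q$ defined by (A: a,b,c′,d) and (W$_1$).

**Theorem 2.4.** *Let $\beta>2$. On $\mathcal Q$, the minimax rates in the norm $\|\cdot\|$ are*
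$$n^{-1/(2d+2)}\ \text{ for } g,\qquad(\log n/n)^{(\beta-1)/(2\beta+D)}\ \text{ for }\Theta.$$
*If $D\le2\beta$, the second rate is attained by $\hat\Theta_{n,b_n}$, also almost surely.*

**Remark 2.** For $d=1$ and $\beta=4$ these rates are $n^{-1/4}$ and $(\log n/n)^{3/10}$. No bandwidth makes the bounds of [11] smaller than $(\log n/n)^{1/6}$ and $(\log n/n)^{1/12}$. On this class the mode can thus be estimated faster than the conditional density itself. The mode rate is the one expected for complete data; compare Tsybakov [14] and Chen et al. [3]. We do not address the data-driven choice of bandwidths.

## 3. Proofs

The constants $c,C,n_0$ depend only on $d,\beta,p,L,K,\eta$. We write $\mathbf F$ for the law of $Z$. A *box* is a product of intervals.

### 3.1. Proof of Theorem 2.1

Let $\phi$ be the density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$, and let $\Phi$ be the product of $d$ copies of $\phi$. Let $\ell_0$ be a smooth compactly supported density that is constant and positive on $\Xi$. Put
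$$f_0(\mathbf x,y)=\ell_0(\mathbf x)\phi(y-2).$$
For $a\le1/3$, choose $J=\lfloor1/(2a)\rfloor^d$ disjoint cubes $\mathbf x_j+(-a,a)^d$ in $\Xi$, and set $\Phi_j(\mathbf x)=\Phi((\mathbf x-\mathbf x_j)/a)$.

We use the following observation. Let $u,\omega\ge0$ be integrable, with $\int uG\ge1$. An observation from the model with density proportional to $u+\omega$ is a mixture, in which the model proportional to $u$ has weight at least $1-\int\omega G$. Hence, for every event $E$ depending on $n$ observations,
$$\mathbf P_{u+\omega}(E)\le\mathbf P_u(E)+n\int\omega G.\tag{2}$$

*Part (i) for $p<p^*$.* Let $a=a_n$, $0<\delta\le1$ and
$$\omega_j(\mathbf x,y)=\delta a^\beta\Phi_j(\mathbf x)\phi(y/a-2).$$
This bump has mass $\delta a^{\beta+D}$ and is supported where $a\le y\le3a$. Since $a^{(\beta+D)(1+1/p)}=1/n$,
$$\|\omega_j\|_{C^\beta}\le C\delta,\qquad\int\omega_jG_0^{-p}\le\delta,\qquad n\int\omega_jG_0\le C\delta.\tag{3}$$
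So the density proportional to $f_0+\omega_j$ gives a member of $\mathcal P_p$. It satisfies
$$g(2a|\mathbf x_j)\ge2c\delta\psi_n,\qquad g(2a|\mathbf x_i)=0\quad(i\ne j).\tag{4}$$

Let $E_j$ be the event that $\bar g_n(2a|\mathbf x_j)>\bar g_n(2a|\mathbf x_i)$ for all $i\ne j$. By (4), an error smaller than $c\delta\psi_n$ implies $E_j$. The events $E_j$ are disjoint, so $\mathbf P_{f_0}(E_j)\le1/J$ for some $j$. By (2), $\mathbf P_{f_0+\omega_j}(E_j)\le1/J+C\delta$. A small fixed $\delta$ gives the claim.

*Part (ii).* We superpose bumps at separated scales, a classical device (see Birgé [1]). At stage $k$ use $\delta=2^{-k}$ and $n=n_k$. Let $n_k$ increase so fast that
$$3a_{n_{k+1}}<a_{n_k}\le1/3,\qquad J\ge2^k,\qquad\varepsilon_{n_k}\le4^{-k}.$$
Take $n_1$ so large that all bumps are lower than half the peak of $f_0$ over $\Xi$.

Given the bumps $\omega^{(1)},\dots,\omega^{(k-1)}$, put $u_k=f_0+\sum_{l<k}\omega^{(l)}$. Choose $j$ with $\mathbf P_{u_k}(E_j)\le2^{-k}$, and call the corresponding bump and event $\omega^{(k)}$ and $E^{(k)}$.

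Let $f$ be proportional to $f_0+\sum_k\omega^{(k)}$. By (3), the series converges in $C^\beta$, the normalizing constant lies in $[1,2]$, and $(f,G_0)\in\mathcal P_p$. The bumps have disjoint ranges of $y$, so (4) holds at each stage. By (2) and (3),
$$\mathbf P_f(E^{(k)})\le2^{-k}+n_k\sum_{l\ge k}\int\omega^{(l)}G_0\le C2^{-k}.$$
By the Borel–Cantelli lemma, a.s. $\|\bar g_{n_k}-g\|\ge c2^{-k}\psi_{n_k}\ge c2^k\varepsilon_{n_k}\psi_{n_k}$ for all large $k$.

*Part (i) for $p\ge p^*$.* This is the complete-data argument. Take $a=b_n$, $\chi(t)=t\phi(t)$ and
$$f_j(\mathbf x,y)=f_0(\mathbf x,y)+\delta a^\beta\Phi_j(\mathbf x)\chi((y-2)/a).\tag{5}$$
For large $n$ these are densities with marginal $\ell_0$. Since $G_0=1$ on their support, $(f_j,G_0)\in\mathcal P_p$. Their conditional densities are at mutual distance at least $c\delta b_n^\beta$.

The Kullback divergence of the $j$th sample law from that of $f_0$ is at most $n\int(f_j-f_0)^2/f_0\le C\delta^2\log n$, while $\log J\ge c\log n$. By Fano's inequality, any rule for identifying $j$ errs, for some $j$, with probability at least $1-(C\delta^2\log n+\log2)/\log J$. This exceeds $1/2$ for small $\delta$ and large $n$. ∎

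### 3.2. Auxiliary results

In this subsection we assume only (A: a) and (W$_p$). By Jensen's inequality, $\alpha\ge L^{-1/p}$.

The first lemma says that $f$ is small wherever $G$ is small, and it is the source of the threshold $p^*$. The benefit of low density values for complete data is studied by Patschkowski and Rohde [13].

**Lemma 3.1.** *For all $(\mathbf x,y)$, $f(\mathbf x,y)\le C\,G(y)^{p/p^*}$.*

*Proof.* Choose a polynomial $k$ such that $\int_{[-1,0]^D}kP=P(0)$ for every polynomial $P$ of degree less than $\beta$. For $z=(\mathbf x,y)$ and $\rho>0$, Taylor's formula gives
$$f(z)\le\int_{[-1,0]^D}|k(u)|f(z+\rho u)\,\mathrm du+C\rho^\beta\le C\rho^{-D}F(y)+C\rho^\beta.$$
Optimizing in $\rho$ yields $f(z)\le CF(y)^{1/p^*}$. Since $G$ is nondecreasing, (W$_p$) gives $F(y)\le LG(y)^p$. ∎

Put $U_i=1/G(Y_i)$ and $v_i=\alpha U_i/n$, and define
$$\hat{\mathbf F}_n=\sum_{i\le n}w_i\delta_{Z_i},\qquad\tilde{\mathbf F}_n=\sum_{i\le n}v_i\delta_{Z_i},\qquad\lambda_n=\sum_{i\le n}v_i.$$
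We have $\mathbf EU^{p+1}\le L/\alpha$. By the maximal inequality for sample means, we can fix a constant $A\ge1$ such that
$$\Omega=\Big\{\sup_n\frac1n\sum_{i\le n}U_i^{p+1}\le A^{p+1}\Big\}$$
has probability at least $1-\eta/3$. On $\Omega$, the inequalities between $\ell^q$ norms give
$$\lambda_n\le A,\qquad\alpha/n\le v_i\le A\mu_n,\qquad V:=\sum_iv_i^2\le A^2(n^{-1}+\mu_n^2).\tag{6}$$

The next lemma controls the effect of estimating the weights, up to both ends of the sample.

**Lemma 3.2.** *Let $n\ge n_0$. On $\Omega$, outside an event of probability at most $n^{-2}$, every Borel set $B$ satisfies*
$$|\lambda_n\hat{\mathbf F}_n(B)-\tilde{\mathbf F}_n(B)|\le C\big\{\tilde{\mathbf F}_n(B)\,(n^{-1}+\mu_n^2)\log n\big\}^{1/2}.$$

*Proof.* Relabel the sample so that $Y_1<\dots<Y_n$. Then $(v_j)$ is nonincreasing. So is $(w_j)$, because $w_{j+1}=w_j(r_j-1)/r_{j+1}$ and $r_{j+1}\ge r_j-1$. Put $\rho_j=v_j^{-1}\sum_{k\ge j}v_k$ and $k_j=n-j+1$. A telescoping product gives
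$$\frac{v_j}{\lambda_n}=\frac1{\rho_j}\prod_{i<j}\Big(1-\frac1{\rho_i}\Big).\tag{7}$$
By (6) and monotonicity, $v_j\le A/j$. Since $n\le j+k_j$,
$$\frac1{\rho_j}\le\frac{nv_j}{\alpha k_j}\le C\Big(v_j+\frac1{k_j}\Big).\tag{8}$$
Therefore $\rho_j\ge64\log n$ for all $j\le m:=n-\lceil C_1\log n\rceil$, provided that $C_1$ and $n_0$ are large.

Given all the $Z_i$, the $T_k$ are independent, with df $G(t)/G(Y_k)$ for $t\le Y_k$. Thus $r_j=\sum_{k\ge j}\mathbf 1\{T_k\le Y_j\}$ is a sum of independent indicators, and its mean is exactly $\rho_j$. By Chernoff's bound, with conditional probability at least $1-n^{-2}$,
$$|r_j-\rho_j|\le4(\rho_j\log n)^{1/2}\le\rho_j/2\qquad\text{for all }j\le m.$$
Compare (7) with the definition of $w_j$ and use (8). For $j\le m$ we get
$$\Big|\log\frac{\lambda_nw_j}{v_j}\Big|\le C\sqrt{\log n}\,\Big(\rho_j^{-1/2}+\sum_{i<j}\rho_i^{-3/2}\Big)\le Ce_j,$$
where
$$e_j=\sqrt{\log n}\,\Big(v_j^{1/2}+k_j^{-1/2}+\sum_{i\le n}v_i^{3/2}\Big).$$
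For $j\le m$, (6) shows that $e_j\le C$, and so
$$|\lambda_nw_j-v_j|\le Cv_je_j.\tag{9}$$
For $j>m$ we have $e_j\ge c$ and $\lambda_nw_j\le\lambda_nw_m\le Cv_m\le C/n\le Cv_j$. Hence (9) holds for every $j$.

Now sum (9) over $I=\{j:Z_j\in B\}$, and write $\nu=\tilde{\mathbf F}_n(B)\le A$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in I}v_j^{3/2}\le\sqrt{\nu V},\qquad\nu\sum_{i\le n}v_i^{3/2}\le A\sqrt{\nu V}.$$
For the remaining sum, separate $j\le n/2$ from $j>n/2$, where $v_j\le2A/n$. Since $\#I\le n\nu/\alpha$,
$$\sum_{j\in I}v_jk_j^{-1/2}\le\nu\sqrt{2/n}+\frac{4A}n\sqrt{\#I}\le C\sqrt{\nu/n}.$$
The bound on $V$ in (6) completes the proof. ∎

We need two published inequalities. Let $(\xi_i,Z_i)$ be iid with $\xi\ge0$, and put
$$S_n=\sup_{B\text{ box}}\Big|\sum_{i\le n}\big(\xi_i\mathbf 1_B(Z_i)-\mathbf E\xi\mathbf 1_B(Z)\big)\Big|.$$
Boxes form a Vapnik–Chervonenkis class, so [15, Theorems 2.6.7 and 2.14.1] give
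$$\mathbf ES_N\le C_D(N\mathbf E\xi^2)^{1/2}.\tag{10}$$
The Fuk–Nagaev inequality of Einmahl and Li [6, Theorem 4 of the arXiv version] gives, for $q>2$ and $u>0$,
$$\mathbf P\Big\{\max_{n\le N}S_n>2\mathbf ES_N+u\Big\}\le\exp\Big(-\frac{u^2}{3N\mathbf E\xi^2}\Big)+C_q\frac{N\mathbf E\xi^q}{u^q}.\tag{11}$$
It is stated for separable Banach spaces. We apply it to finitely many rational boxes and pass to the limit.

The next proof sums (11) over the cubes of a grid. A related localization for unbounded weights is used by Giné, Koltchinskii and Zinn [8].

**Lemma 3.3.** *(i) With probability at least $1-\eta$, for all $n\ge n_0$ and all boxes $B$ with sides at most $h_n$,*
$$|\lambda_n\hat{\mathbf F}_n(B)-\mathbf F(B)|\le Ch_n^{\beta+D}.$$
*(ii) Let $p=1$ and $c_0>0$. For boxes contained in $\{G(y)\ge c_0\}$, the same holds with $b_n$ in place of $h_n$, the constants depending also on $c_0$.*

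*Proof.* (i) It suffices to prove the bound for $\tilde{\mathbf F}_n$, on $\Omega$ and outside an event of probability $\eta/3$. Indeed, we then have $\tilde{\mathbf F}_n(B)\le Ch_n^D$, and Lemma 3.2 adds at most
$$C(h_n^D\log n/n)^{1/2}+C\mu_n(h_n^D\log n)^{1/2}\le Ch_n^{\beta+D}.$$
The exceptional events of that lemma have total probability at most $\eta/3$ when $n_0$ is large.

Let $N\ge4$ run over the powers of $2$, and consider $N/2<n\le N$. Put
$$\gamma=N^{-1/(p+1)},\qquad t=h_N^{\beta+D}\ge\gamma^p,\qquad\xi_i=\alpha U_i\mathbf 1\{\gamma U_i\le A\}.$$
On $\Omega$ we have $\xi_i=\alpha U_i$ for all $i\le N$. Moreover
$$0\le\mathbf F(B)-\mathbf E\xi\mathbf 1_B(Z)\le\mathbf F\{G<\gamma\}\le L\gamma^p\le Lt.$$
Partition $\mathbb R^D$ into cubes $Q$ of side $h_N$, and put
$$\sigma_Q^2=\frac1N\mathbf E\xi^2\mathbf 1_Q(Z)\le\frac1N\int_Q\frac fG\,\mathbf 1\{\gamma/G\le A\}.$$
A box with sides at most $h_n$ meets a bounded number of these cubes. Apply (10) and (11) to $\xi\mathbf 1_Q(Z)$, with $u=\kappa Nt$ and $\kappa\ge1$. It remains to show that $\sigma_Q\le Ct$, and that
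$$\Sigma_1=\sum_N\sum_Q\exp\Big(-\frac{\kappa^2t^2}{3\sigma_Q^2}\Big),\qquad\Sigma_2=\sum_N\frac{N\mathbf E\xi^q}{(\kappa Nt)^q}$$
tend to $0$ as $\kappa\to\infty$, uniformly in $(f,G)$. Since $\gamma$ decreases geometrically, for each $s>0$,
$$\sum_N(\gamma U)^s\mathbf 1\{\gamma U\le A\}\le C_sA^s.\tag{12}$$

Take $q=p+2$. As $Nt\ge1/\gamma$ and $N\gamma^{p+1}=1$, (12) gives
$$\Sigma_2\le\kappa^{-q}\,\mathbf E\Big[U^{p+1}\sum_N\gamma U\,\mathbf 1\{\gamma U\le A\}\Big]\le C\kappa^{-q}.$$

Suppose that $p<p^*$, so that $t=\gamma^p$ and $h_N^D=t^{1-1/p^*}$. Choose an integer $r\ge2$ with
$$s:=(r-1)(1-p/p^*)+1-p>0.$$
Lemma 3.1 gives $(f/G)^r\le CfG^{-p-s}$. Direct computation gives $t^{-2r}N^{-r}h_N^{D(r-1)}=\gamma^s$. By Hölder's inequality on each cube, followed by (12),
$$\sum_N\sum_Q\Big(\frac{\sigma_Q}t\Big)^{2r}\le C\int\sum_N\Big(\frac\gamma G\Big)^s\mathbf 1\{\gamma/G\le A\}\,G^{-p}\,\mathrm dF\le C.$$
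Hence $\sigma_Q\le Ct$ and $\Sigma_1\le C\kappa^{-2r}$.

Suppose that $p\ge p^*$. Lemma 3.1 gives $f\le CG$, so $\sigma_Q^2\le Ch_N^D/N=Ct^2/\log N$. Also $\sum_Q\sigma_Q^2\le L/N$ and $t\ge1/N$. The inequality $e^{-2x}\le e^{-x}/x$ then gives $\Sigma_1\le C\sum_NN^{1-c\kappa^2}$, which tends to $0$ as $\kappa\to\infty$.

(ii) Use cubes of side $b_N$, with $t=b_N^{\beta+D}$ and $\xi=\alpha U\mathbf 1\{U\le1/c_0\}$. There is no truncation error on the boxes considered. Since $f/G\le L/c_0$ where $\xi\ne0$, the last paragraph handles $\sigma_Q$ and $\Sigma_1$. Since $\xi$ is bounded and $Nt\ge N^{\beta/(2\beta+D)}$, a large $q$ gives $\Sigma_2\le C\kappa^{-q}$. Finally $\mu_n^2=1/n$, so Lemma 3.2 adds at most $C(b_n^D\log n/n)^{1/2}=Cb_n^{\beta+D}$. ∎

### 3.3. Proofs of Theorem 2.2 and Corollary 2.3

Write each factor of $\mathcal K$ as $K(t)=\int_{-1}^1\mathbf 1\{u\le t\le1\}K'(u)\,\mathrm du$. For every finite signed measure $\nu$, Fubini's theorem gives
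$$\Big|\int\mathcal K\Big(\frac{z-u}h\Big)\nu(\mathrm du)\Big|\le C\sup\big\{|\nu(B)|:\ B\text{ a box in }z+[-h,h]^D\big\}.\tag{13}$$
Each such box is a disjoint union of at most $(1+2h/h_n)^D$ boxes with sides at most $h_n$. The smoothing bias is at most $Ch^\beta$, and $h_n^\beta\le h^\beta+h_n^{\beta+D}h^{-D}$. So on the event of Lemma 3.3(i),
$$\sup_z|\lambda_n\hat f_{n,h}(z)-f(z)|\le C\big(h^\beta+h_n^{\beta+D}h^{-D}\big).\tag{14}$$
This bound uses only (A: a), (B) and (W$_p$).

Under (A: c), integration over $|y|\le L+1$ gives the same bound for $\lambda_n\hat\ell_{n,h}-\ell$. When the bound is small, $\lambda_n\hat\ell_{n,h}\ge1/(2L)$ on $\Xi$. The factor $\lambda_n$ cancels in the ratio $\hat g_{n,h}$, and Theorem 2.2 follows.

For $d=p=1$ we have $h_n^{\beta+D}=n^{-1/2}$, which gives the first assertion of the corollary. For the second, a smaller $q$ makes a stronger claim, so we may assume $4-2\beta<q<4$. Take $h=n^{-1/(2\beta+q)}$, for which $nh^4\to\infty$. The modified bound would be $O(n^{-\beta/(2\beta+q)}(\log n)^{|k|})=o(\psi_n)$ for every law in $\mathcal P_1$. This contradicts Theorem 2.1(ii). ∎

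### 3.4. Proof of Theorem 2.4

Here $p=1$. In the two steps concerning $g$, put $a=n^{-1/(2D)}$.

*Upper bound for $g$.* By (10) with $\xi=\alpha U$, with probability at least $1-\eta$, every box satisfies $|\tilde{\mathbf F}_n(B)-\mathbf F(B)|\le Cn^{-1/2}$. Consider the boxes $B'\times\mathbb R$, where $B'$ has sides at most $2a$. A Lipschitz density is bounded, so these boxes have $\tilde{\mathbf F}_n$-mass at most $Ca^d$. By Lemma 3.2, the bound $Cn^{-1/2}$ holds on them for $\lambda_n\hat{\mathbf F}_n-\mathbf F$ as well, with probability at least $1-2\eta$.

The $d$-dimensional form of (13) then gives
$$\|\lambda_n\hat\ell_{n,a}-\ell\|\le C(a+n^{-1/2}a^{-d})\le Ca.$$
Since $(\beta-1)d\ge1$, we have $\psi_n\le a$. By (14), the estimator $\hat f_{n,h_n}/\hat\ell_{n,a}$ has an error of order $a$ in probability, uniformly on $\mathcal Q$.

*Lower bound for $g$.* Let $G(t)=(2-t)^{-D/(\beta-1)}$ for $t\le1$, and let $W=a^{1-\beta}$. Put
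$$\omega_j(\mathbf x,y)=\delta a^\beta\Phi_j(\mathbf x)\phi(y/W+2).$$
Then $\|\omega_j\|_{C^\beta}\le C\delta$, and the marginal $\delta a\Phi_j$ is $C\delta$-Lipschitz. The mass of $\omega_j$ is $\delta n^{-1/2}$, and $G$ is of exact order $n^{-1/2}$ on its support. Thus $\int\omega_j/G\le C\delta$ and $n\int\omega_jG\le C\delta$.

The height of $\omega_j$ tends to $0$, so for large $n$ the density proportional to $f_0+\omega_j$ gives a member of $\mathcal Q$. It satisfies $g(2|\mathbf x_j)\le\phi(0)-c\delta a$, while $g(2|\mathbf x_i)=\phi(0)$ for $i\ne j$. Let $E_j$ be the event that $\bar g_n(2|\mathbf x_j)$ is the strict minimum of the values $\bar g_n(2|\mathbf x_i)$. The argument following (4) then gives the lower bound $c\delta a$.

*Upper bound for $\Theta$.* By (A: d), $f\ge1/L$ and $\partial_y^2f\le-2/L$ at $(\mathbf x,\Theta(\mathbf x))$. As $\beta>2$, there is a constant $r_0\in(0,1)$ such that $f\ge1/(2L)$ and $\partial_y^2f\le-1/L$ whenever $|y-\Theta(\mathbf x)|\le2r_0$. By Lemma 3.1, $G(y)\ge c_0>0$ there.

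Apply Lemma 3.3(ii) and (13), with $K'$ in place of the last factor of $\mathcal K$. The bias for $\partial_yf$ is at most $Cb_n^{\beta-1}$, so
$$|\lambda_n\partial_y\hat f_{n,b_n}(\mathbf x,y)-\partial_yf(\mathbf x,y)|\le Cb_n^{\beta-1}\qquad(\mathbf x\in\Xi,\ |y-\Theta(\mathbf x)|\le r_0).$$
Hence $\partial_y\hat f_{n,b_n}$ has the sign of $\Theta(\mathbf x)-y$ when $C'b_n^{\beta-1}\le|y-\Theta(\mathbf x)|\le r_0$. Consider any interval that contains $\Theta(\mathbf x)$ and lies within $r_0$ of it. Every maximizer of $\hat f_{n,b_n}(\mathbf x,\cdot)$ over this interval is within $C'b_n^{\beta-1}$ of $\Theta(\mathbf x)$.

By (14) and (A: d),
$$\min\{\|\hat\Theta_{n,h}-\Theta\|^2,1\}\le C(h^\beta+n^{-1/2}h^{-D}).$$
If $D\le2\beta$, the right-hand side tends to $0$ for $h=b_n$. Then $\hat\Theta_{n,b_n}(\mathbf x)$ is eventually such a maximizer. In general, maximize $\hat f_{n,b_n}(\mathbf x,\cdot)$ over $|y-\hat\Theta_{n,h_n}(\mathbf x)|\le1/\log n$. This interval qualifies for large $n$, because $\|\hat\Theta_{n,h_n}-\Theta\|\le C\psi_n^{1/2}$. These bounds hold for all $n\ge n_0$ at once with probability at least $1-2\eta$, which also gives the almost sure statement.

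*Lower bound for $\Theta$.* Use the densities (5), with $G=G_0$. As $\beta>2$, they tend to $f_0$ in $C^2$, uniformly in $j$. Since $\phi$ has a unique maximum and $\phi''(0)<0$, they satisfy (A: d) for large $n$ and so give members of $\mathcal Q$.

We have $\partial_yf_j(\mathbf x_j,2)=\delta b_n^{\beta-1}\Phi(0)\phi(0)$ and $|\partial_y^2f_j|\le C$. Therefore $|\Theta_j(\mathbf x_j)-2|\ge c\delta b_n^{\beta-1}$, whereas $\Theta_i(\mathbf x_j)=2$ for $i\ne j$. The application of Fano's inequality in Section 3.1 completes the proof. ∎
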